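# Moreau–Rockafellar and Lyapunov Type Theorems for Set Functions with the Exchange Property

Claude

*Autonomous unpublished manuscript*

Let $(X,\Gamma,\mu)$ be a separable atomless finite measure space. We study proper, lower semicontinuous set functions that are bounded below and have the exchange property of valuated matroids. They need not extend weak\* continuously to the $[0,1]$-valued functions. We prove that their weak\* lower semicontinuous hulls are nevertheless convex. Let $F$ and $G$ be two such functions, and suppose that one is Lipschitz or that their hulls satisfy the Attouch–Brezis condition in $L^\infty$. Then the hull of $F+G$ is the sum of the hulls, and $\partial(F+G)(\Omega)=\partial F(\Omega)+\partial G(\Omega)$ with subgradients in $L^1$. In particular, under the Attouch–Brezis condition every fractional solution of two exchange constraints is a weak\* limit of sets satisfying both exactly. The sum formula fails for three functions. We deduce a Kuhn–Tucker type condition, Edmonds' polytope theorem for two measurable matroids, and a rounding theorem for strictly feasible problems on locally finite Borel bipartite graphs whose measure need not be invariant.

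## 1. Introduction

We fix a finite atomless measure space $(X,\Gamma,\mu)$ for which $L^1$ is separable. Our subject is the problem

(P) Minimize: $F(\Omega)+\Phi_0(\Omega)$

Subject to: $\Omega\in\mathscr S$ and $\Phi_j(\Omega)\le 0$, $j=1,\dots,m$,

where $\mathscr S\subset\Gamma$ and $F,\Phi_0,\dots,\Phi_m$ are set functions.

Morris [21] gave convexity a meaning in such problems. He replaced the segment between $\Omega$ and $\Lambda$ by sequences of sets, each made of $\Omega\cap\Lambda$, a part of $\Omega\setminus\Lambda$ and a part of $\Lambda\setminus\Omega$. Building on [8], Lai and Lin [17] stated a Moreau–Rockafellar theorem for convex set functions and derived optimality conditions from it. Their argument passes through a weak\* continuous extension of one summand to $[0,1]$-valued functions. This is a real restriction. A function with such an extension cannot distinguish finely mixed sets with the same local densities, so it cannot express, for example, that a set of edges is a matching. Without the extension, the sum formula can fail even for Lipschitz convex set functions (Example 3).

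We keep the form of Morris's sets and change the quantifiers. The part of $\Omega\setminus\Lambda$ is prescribed arbitrarily, the part of $\Lambda\setminus\Omega$ may be chosen in response, and the two resulting sets must together cost no more than $\Omega$ and $\Lambda$. On a finite set this exchange property characterizes the M$^\natural$-convex functions [23], whose negatives are the gross substitutes valuations [12, 14]. Their duality theory, due to Murota [22], extends Edmonds' matroid intersection theorem [9].

On atomless spaces, Lovász [18] and Yu, Zhang and Zhou [25] proved intersection and flow theorems whose solutions are fractional. For solutions that are sets, Lyons and Nazarov [20] found perfect matchings in expanding graphs with an invariant measure. Recently Bernshteyn, Bowen and Weilacher [4] found matchings in unbalanced graphs for arbitrary measures. Closest to our work, Bérczi, Imolay and Schweitzer [3] introduced measurable matroids. They determined the supremum of the measures of common independent sets, and obtained a common base under a rank-expansion condition.

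In this paper we prove the following for *exchange functions*, that is, proper lower semicontinuous set functions that are bounded below and have the exchange property (Definition 2).

* Every exchange function has a convex hull in the sense of (2) below. At any point where two such hulls are finite, both are attained along asymptotically equal sequences of sets (Theorem 3).
* If one of the two functions is Lipschitz, or their hulls satisfy the condition of Attouch and Brezis [1], the two sequences can be taken equal and the Moreau–Rockafellar formula holds (Theorem 7).
* Under the same condition, any finite number of weak\* continuous, $L^\infty$-Lipschitz convex summands may be added (Corollary 11). A third exchange function may not (Example 4).

Thus a classical constraint qualification, which ordinarily produces multipliers, here also produces measurable sets. Compared with [3, 4, 20], we allow nonlinear costs, we do not require exchanges to preserve measure, and we determine the whole weak\* closure of the solutions. Sections 5 and 6 contain the applications. We do not claim that the infimum in (P) is attained. Nor do we cover exact results, such as those of [6], that hold without a constraint qualification.

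## 2. Definitions and Basic Properties of Exchange Functions

Sets that differ by a null set are identified. Then $\Gamma$ is complete under $d(\Omega,\Lambda)=\mu(\Omega\triangle\Lambda)$. Applied to $\Gamma$, the words closed, lower semicontinuous, Lipschitz and local refer to $d$. Write $\langle p,f\rangle=\int pf\,d\mu$ and $K=\{f\in L^\infty:0\le f\le1\}$. The set $K$ is compact and metrizable in the weak\* topology, and $\Omega_n\rightharpoonup f$ means that $\chi_{\Omega_n}\to f$ in this topology. We have

$$\|f-\chi_\Omega\|_1=\langle 1-2\chi_\Omega,\,f-\chi_\Omega\rangle\qquad(f\in K).\tag{1}$$

Hence the distance to a fixed set is weak\* continuous on $K$.

Unless otherwise stated, set functions $F:\Gamma\to\mathbb R\cup\{\infty\}$ are proper and bounded below. For $f\in L^\infty$ and $p\in L^1$ we define the *hull* and the *conjugate* by

$$\bar F(f)=\inf\{\liminf F(\Omega_n):\Omega_n\rightharpoonup f\},\qquad F^*(p)=\sup_\Omega\{\langle p,\chi_\Omega\rangle-F(\Omega)\}.\tag{2}$$

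We also put $F^{**}(f)=\sup_p\{\langle p,f\rangle-F^*(p)\}$. Then $F^{**}\le\bar F$, both are infinite off $K$, and $F$ and $\bar F$ have the same conjugate. The function $F^*$ is finite and convex, and

$$F^*(p)\le F^*(q)+\int(p-q)^+\,d\mu.\tag{3}$$

The *subdifferential* $\partial F(\Omega)$ is the set of $p\in L^1$ at which

$$e_F(p,\Omega)=F^*(p)+F(\Omega)-\langle p,\chi_\Omega\rangle\ \ge 0$$

vanishes. For a family $\mathscr S$, let $\delta_{\mathscr S}$ be $0$ on $\mathscr S$ and $\infty$ elsewhere, let $N_{\mathscr S}=\partial\delta_{\mathscr S}$, and let $\bar{\mathscr S}$ be the weak\* closure of $\mathscr S$ in $K$.

**Definition 1.** $F$ is *convex* if for all $\Omega,\Lambda\in\operatorname{Dom}F$ and $\lambda\in[0,1]$ there are sets $V_n\rightharpoonup\lambda\chi_\Omega+(1-\lambda)\chi_\Lambda$ with
$$\limsup F(V_n)\le\lambda F(\Omega)+(1-\lambda)F(\Lambda).$$

Such a sequence differs from a Morris sequence by sets whose measures tend to zero. So for Lipschitz $F$ this is [17, Definition 2]. Clearly $F$ is convex whenever $\bar F$ is convex.

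**Definition 2.** A lower semicontinuous $F$ is an *exchange function* if for all $\Omega,\Lambda\in\operatorname{Dom}F$, $A\subset\Omega\setminus\Lambda$ and $\varepsilon>0$ there are $B\subset\Lambda\setminus\Omega$ and $V,W\in\Gamma$ with

$$d\big(V,(\Omega\setminus A)\cup B\big)<\varepsilon,\qquad d\big(W,(\Lambda\setminus B)\cup A\big)<\varepsilon,$$
$$F(V)+F(W)<F(\Omega)+F(\Lambda)+\varepsilon.$$

We call $\mathscr S$ an *exchange family* if $\delta_{\mathscr S}$ is an exchange function.

A function $u$ on $L^1$ is *submodular* if $u(p\vee q)+u(p\wedge q)\le u(p)+u(q)$. This property is preserved by sums, by translations and by $p\mapsto-p$. For finite sets the next result is contained in [2, 22, 23].

**Proposition 1.** *A lower semicontinuous $F$ is an exchange function if and only if $F^*$ is submodular.*

*Proof of necessity.* Let $p,q\in L^1$ and $\Omega,\Lambda\in\operatorname{Dom}F$, and take $A=(\Omega\setminus\Lambda)\cap\{p<q\}$. For every $B\subset\Lambda\setminus\Omega$,
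$$p\chi_{(\Omega\setminus A)\cup B}+q\chi_{(\Lambda\setminus B)\cup A}\ge(p\vee q)\chi_\Omega+(p\wedge q)\chi_\Lambda .$$
Apply Definition 2 and let $\varepsilon\to0$. By absolute continuity of the integral,
$$F^*(p)+F^*(q)\ge\langle p\vee q,\chi_\Omega\rangle-F(\Omega)+\langle p\wedge q,\chi_\Lambda\rangle-F(\Lambda).$$
Now take the supremum over $\Omega$ and $\Lambda$. Q.E.D.

Sufficiency is proved after Lemma 4. For $L>0$ put $T_Lp=(p\wedge L)\vee(-L)$ and
$$F_L(\Omega)=\inf_V\{F(V)+L\,d(V,\Omega)\}.$$
Then $F_L$ is $L$-Lipschitz and $\inf F\le F_L\le F$. If $F$ is $L$-Lipschitz, then $F_L=F$.

**Lemma 2.** (i) *$F_L^*(p)=F^*(T_Lp)+\int(p-L)^+d\mu$. Hence $F_L^*$ is submodular if $F^*$ is.*

(ii) *Let $F$ be $L$-Lipschitz. Then $e_F(p,\Omega)$ does not increase if we add to $\Omega$ a subset of $\{p\ge L\}$ or remove a subset of $\{p\le-L\}$.*

(iii) *Let $F$ be $L$-Lipschitz, let $C\cap Y=\varnothing$, and put $H(B)=F(C\cup B)$ for $B\subset Y$. Extend $q\in L^1(Y)$ to $\tilde q$ by the value $L$ on $C$ and $-L$ off $C\cup Y$. Then $H^*(q)=F^*(\tilde q)-L\mu(C)$. Hence $H^*$ is submodular if $F^*$ is.*

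*Proof.* For fixed $V$, pointwise maximization gives
$$\sup_\Omega\{\langle p,\chi_\Omega\rangle-L\,d(V,\Omega)\}=\langle T_Lp,\chi_V\rangle+\int(p-L)^+d\mu .$$
This proves the formula in (i). Submodularity follows because $T_L$ preserves $\vee$ and $\wedge$, and the integral term satisfies the submodular inequality with equality. Part (ii) is the Lipschitz inequality. By (ii), the supremum defining $F^*(\tilde q)$ may be restricted to the sets $C\cup B$, which gives (iii). Q.E.D.

**Example 1.** Let $X$ and $T$ be standard Borel spaces and $\pi:X\to T$ a Borel surjection with finite fibres $X_t$. Assume that $\pi^{-1}\pi(N)$ is null whenever $N$ is null, and let $\nu=\pi_*\mu$. Let $\varphi_t\ge0$ be M$^\natural$-convex functions on the subsets of $X_t$, Borel in $t$. Then
$$F(\Omega)=\int_T\varphi_t(\Omega\cap X_t)\,d\nu(t)$$
is an exchange function, provided that it is proper. Indeed, it is lower semicontinuous by Fatou's lemma. By [23], each $\varphi_t$ has the exchange property with no error, and $B$ is obtained by a Borel choice among finitely many sets in each fibre.

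For instance, $\varphi_t$ may be a nonnegative convex function of the number of points in a given subset of $X_t$. It may also be the indicator of the independent sets, bases or spanning sets of a matroid, or of the sets whose size lies in an interval.

**Example 2.** A *measurable matroid* [3] is a nonempty family $\mathscr I$ of independent sets, closed under subsets and increasing countable unions, in which all maximal independent subsets of a set $A$ have the same measure $r(A)$. The rank $r$ is increasing and submodular on sets, and $r\le\mu$ [3]. Thus $r$ is $1$-Lipschitz. It follows that $\mathscr I=\{I:r(I)=\mu(I)\}$ and the family of bases $\mathscr B=\{I\in\mathscr I:\mu(I)=r(X)\}$ are closed. Moreover

$$\delta_{\mathscr I}^*(p)=\int_0^\infty r(p>t)\,dt,\qquad \delta_{\mathscr B}^*(p)=\delta_{\mathscr I}^*(p)+\int_{-\infty}^0\big[r(p>t)-r(X)\big]\,dt.\tag{4}$$

The inequalities $\le$ hold because $\mu(I\cap\{p>t\})\le r(p>t)$. For simple $p$, equality is obtained by extending a maximal independent set successively through the level sets. The general case follows by continuity in $L^1$. Both functions in (4) are submodular, so $\mathscr I$ and $\mathscr B$ are exchange families.

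## 3. Lyapunov Type Theorem for Two Exchange Functions

The first theorem needs no constraint qualification.

**Theorem 3.** *Let $F$ and $G$ be exchange functions.*

(i) *$\bar F=F^{**}$. In particular, $\bar F$ and $F$ are convex.*

(ii) *For every $f\in\operatorname{Dom}\bar F\cap\operatorname{Dom}\bar G$ there are $\Omega_n\rightharpoonup f$ and $\Lambda_n\rightharpoonup f$ with*
$$d(\Omega_n,\Lambda_n)\to0,\qquad F(\Omega_n)\to\bar F(f),\qquad G(\Lambda_n)\to\bar G(f).$$

A finite relative of (ii) is the rounding of matroid intersections under several linear constraints in [7]. We need three lemmas. The proof of the first adapts the auction of Kelso and Crawford [14].

**Lemma 4.** *Let $F$ and $G$ be $L$-Lipschitz, with submodular conjugates. Then there is $p$ with $|p|\le L$ and*
$$\inf(F+G)=-F^*(p)-G^*(-p).$$

*Proof.* We first prove a substitution property:

($*$) If $p'\le p$ are bounded, $e_F(p,\Omega)<\varepsilon$ and $A\subset\Omega\cap\{p'=p\}$, then $e_F(p',\Omega')<\varepsilon$ for some $\Omega'\supset A$.

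Choose $t\ge0$ with $p'+t\ge L$. The functions $p'+t\chi_A$ and $p$ have maximum $p+t\chi_A$ and minimum $p'$. Hence
$$F^*(p'+t\chi_A)\ge F^*(p')+F^*(p+t\chi_A)-F^*(p)>F^*(p')+t\mu(A)-\varepsilon .$$
By Lemma 2(ii), the supremum on the left may be taken over sets containing $A$. This gives ($*$).

Put $F_1=F$ and $F_2(\Omega)=G(X\setminus\Omega)$. Then $F_2^*(p)=\int p\,d\mu+G^*(-p)$ is submodular. Fix $\varepsilon>0$. We construct a sequence of states $(p_1,p_2,\Omega_1,\Omega_2)$ satisfying

(a) $\Omega_1\cup\Omega_2=X$;

(b) $|p_1-p_2|\le\varepsilon$ and $-L-\varepsilon\le p_i\le L$;

(c) $e_{F_i}(p_i,\Omega_i)<\varepsilon$, and $p_i>-L$ on $\Omega_i$.

Start with $p_i=L$ and $\Omega_i=X$. Given a state, let
$$D=\Omega_1\cap\Omega_2,\quad D_1=D\cap\{p_1\ge p_2\},\quad D_2=D\setminus D_1,\quad p_i'=p_i-\varepsilon\chi_{D_i}.$$
By ($*$) choose $\Omega_i'\supset\Omega_i\setminus D_i$ with $e_{F_i}(p_i',\Omega_i')<\varepsilon$. Remove from $\Omega_i'$ the set $\{p_i'\le-L\}$, which does not meet $\Omega_i\setminus D_i$. By Lemma 2(ii), the new state satisfies (a)–(c).

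Each step lowers $\int(p_1+p_2)\,d\mu$ by $\varepsilon\mu(D)$. By (b), some state therefore has $\mu(D)<\varepsilon$. In that state $X\setminus\Omega_2=\Omega_1\setminus D$ and $e_{F_2}(p_1,\Omega_2)<\varepsilon+2\varepsilon\mu(X)$. Consequently
$$\begin{aligned}F^*(p_1)+G^*(-p_1)&\le\int_Dp_1\,d\mu-F(\Omega_1)-G(\Omega_1\setminus D)+2\varepsilon(1+\mu(X))\\&\le-\inf(F+G)+2\varepsilon(1+\mu(X)+L).\end{aligned}$$
On the other hand, $F^*(p)+G^*(-p)\ge-\inf(F+G)$ for every $p$. By Lemma 2(i), replacing $p$ by $T_Lp$ does not increase $F^*(p)+G^*(-p)$. This continuous convex function attains its minimum on the weakly compact set $\{|p|\le L\}\subset L^1$. Q.E.D.

*Proof of sufficiency in Proposition 1.* We follow the duality argument of [23]. Given $\Omega,\Lambda,A$, put
$$Y=\Lambda\setminus\Omega,\qquad C_1=\Omega\setminus A,\qquad C_2=(\Omega\cap\Lambda)\cup A,$$
and let $H_i(B)=F_L(C_i\cup B)$ for $B\subset Y$. Lemma 4, applied on $Y$, gives $q$ with
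$$\inf_B\{H_1(B)+H_2(Y\setminus B)\}=\int_Yq\,d\mu-H_1^*(q)-H_2^*(q).$$
Let $q_i$ be the extension of $q$ associated with $C_i$ in Lemma 2(iii). By submodularity,
$$\begin{aligned}F_L^*(q_1)+F_L^*(q_2)&\ge\langle q_1\vee q_2,\chi_\Omega\rangle+\langle q_1\wedge q_2,\chi_\Lambda\rangle-F(\Omega)-F(\Lambda)\\&=L\mu(C_1)+L\mu(C_2)+\int_Yq\,d\mu-F(\Omega)-F(\Lambda).\end{aligned}$$
So the infimum is at most $F(\Omega)+F(\Lambda)$. By the definition of $F_L$, there are $B,V,W$ with
$$F(V)+F(W)+L\,d\big(V,(\Omega\setminus A)\cup B\big)+L\,d\big(W,(\Lambda\setminus B)\cup A\big)\le F(\Omega)+F(\Lambda)+1/L .$$
Since $F$ is bounded below, these sets satisfy Definition 2 when $L$ is large. Q.E.D.

The next lemma passes from small parts of $X$ to the whole space. It is the step that uses the absence of atoms.

**Lemma 5.** *Let $\mathscr D$ and $\mathscr E$ be closed, order bounded subsets of $L^1$, each stable under $\vee$ and $\wedge$. Let $\rho_0>0$. Suppose that for every $Y$ with $\mu(Y)\le\rho_0$, some $a\in\mathscr D$ and $b\in\mathscr E$ agree on $Y$. Then $\mathscr D\cap\mathscr E\ne\varnothing$.*

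*Proof.* The lattice supremum of a nonempty order bounded subset of $L^1$ is the norm limit of an increasing sequence of finite maxima. The corresponding statement holds for the infimum. So a closed order bounded sublattice contains the supremum and the infimum of each of its nonempty subsets.

In particular, for $\mu(Y)\le\rho_0$ there is a least pair $(a_Y,b_Y)\in\mathscr D\times\mathscr E$ whose components agree on $Y$. This pair increases with $Y$. For $0<\rho\le\rho_0$ put
$$a^\rho=\sup_{\mu(Y)\le\rho}a_Y\in\mathscr D,\qquad b^\rho=\sup_{\mu(Y)\le\rho}b_Y\in\mathscr E .$$
If $\mu(Y),\mu(Z)\le\rho\le\rho_0/2$, then
$$a_Y\le a_{Y\cup Z}=b_{Y\cup Z}\le b^{2\rho}\qquad\text{on }Z.$$
Finitely many such sets $Z$ cover $X$. Hence $a^\rho\le b^{2\rho}$, and by symmetry $b^\rho\le a^{2\rho}$. As $\rho\downarrow0$, the functions $a^\rho$ and $b^\rho$ therefore decrease to a common limit, which lies in $\mathscr D\cap\mathscr E$. Q.E.D.

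The third lemma takes the place of the arguments with short augmenting paths in [3, 11, 20].

**Lemma 6.** *Let $F$ and $G$ be Lipschitz exchange functions and $g\in L^\infty$. If $\Omega$ is a local minimizer of $V\mapsto F(V)+G(V)-\langle g,\chi_V\rangle$, then $g\in\partial F(\Omega)+\partial G(\Omega)$.*

*Proof.* Absorbing the linear term into $G$, we may assume $g=0$. Let $L>0$ be a common Lipschitz constant, and put
$$\mathscr D=\{a:|a|\le L,\ a\in\partial F(\Omega)\},\qquad\mathscr E=\{b:|b|\le L,\ -b\in\partial G(\Omega)\}.$$
The zero set of a nonnegative continuous submodular function is a closed sublattice. So $\mathscr D$ and $\mathscr E$ are closed sublattices.

Suppose that $\Omega$ minimizes $F+G$ on the closed ball of radius $\rho_0$, and let $\mu(Y)\le\rho_0$. For $B\subset Y$ put
$$H_1(B)=F((\Omega\setminus Y)\cup B),\qquad H_2(B)=G((\Omega\setminus Y)\cup B).$$
Then $\Omega\cap Y$ minimizes $H_1+H_2$. Lemma 4 gives $q$ on $Y$ with $|q|\le L$ and
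$$e_{H_1}(q,\Omega\cap Y)+e_{H_2}(-q,\Omega\cap Y)=0,$$
so both terms vanish. Extend $q$ and $-q$ by $L(2\chi_\Omega-1)$ off $Y$, and call the extensions $a$ and $-b$. By Lemma 2(iii), $a\in\mathscr D$ and $b\in\mathscr E$, and they agree on $Y$. Lemma 5 now gives $\mathscr D\cap\mathscr E\neq\varnothing$. Q.E.D.

*Proof of Theorem 3.* Let $f\in K$ satisfy $c:=F^{**}(f)+G^{**}(f)<\infty$. Choose bounded functions $h_1,h_2,\dots$ that are dense in $L^1$, and put
$$\Theta_n(V)=n\sum_{j\le n}\langle h_j,\chi_V-f\rangle^2 .$$
Let $F_n,G_n$ be the regularizations with $L=n$. They are Lipschitz exchange functions by Lemma 2(i) and Proposition 1. Ekeland's principle [10] on $(\Gamma,d)$ gives a set $V_n$ that minimizes
$$F_n+G_n+\Theta_n+n^{-1}d(\cdot,V_n).$$
Let $q_n=2n\sum_{j\le n}\langle h_j,\chi_{V_n}-f\rangle h_j$. For some constant $C_n$,
$$\Theta_n(V)\le\Theta_n(V_n)+\langle q_n,\chi_V-\chi_{V_n}\rangle+C_n\,d(V,V_n)^2 .$$
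The last term is at most $n^{-1}d(V,V_n)$ near $V_n$. By (1), $V_n$ is therefore a local minimizer of $F_n(V)+G_n(V)-\langle g_n,\chi_V\rangle$, where
$$g_n=-q_n-2n^{-1}(1-2\chi_{V_n}).$$
By Lemma 6, $g_n=a+b$ with $a\in\partial F_n(V_n)$ and $b\in\partial G_n(V_n)$. We have
$$F^{**}(f)\ge F_n^{**}(f)\ge F_n(V_n)+\langle a,f-\chi_{V_n}\rangle,$$
and similarly for $G$. Adding the two inequalities gives
$$c\ge F_n(V_n)+G_n(V_n)+2\Theta_n(V_n)-2\mu(X)/n .$$
By the definition of $F_n$ and $G_n$, there are $\Omega_n,\Lambda_n$ with
$$F(\Omega_n)+G(\Lambda_n)+n\,d(\Omega_n,V_n)+n\,d(\Lambda_n,V_n)+2\Theta_n(V_n)\le c+O(1/n).$$

Since $F$ and $G$ are bounded below, both distances tend to zero and $\Theta_n(V_n)$ is bounded. Thus $V_n$, $\Omega_n$ and $\Lambda_n$ all converge weak\* to $f$. It follows that $\liminf F(\Omega_n)\ge F^{**}(f)$ and $\liminf G(\Lambda_n)\ge G^{**}(f)$. The upper limit of the sum is at most $c$. Hence $F(\Omega_n)\to F^{**}(f)$ and $G(\Lambda_n)\to G^{**}(f)$.

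The choice $G=0$ gives $\bar F\le F^{**}$, which proves (i). Assertion (ii) then follows. Q.E.D.

## 4. The Moreau–Rockafellar Theorem

**Definition 3.** Two exchange functions $F,G$ form a *qualified pair* if one of them is finite and Lipschitz, or if

$$Z=\bigcup_{t>0}t\,(\operatorname{Dom}\bar F-\operatorname{Dom}\bar G)\ \text{ is a norm closed linear subspace of }L^\infty .\tag{5}$$

Condition (5) is that of Attouch and Brezis [1]. It concerns fractional points only, and does not assume that $F$ and $G$ are finite at a common set. It holds if $\operatorname{Dom}\bar F$ meets the norm interior of $\operatorname{Dom}\bar G$. It also holds in the situation considered in [17], where both functions have the same domain $\mathscr S$ and $\bar{\mathscr S}$ has an interior point relative to its closed affine hull, provided that they are bounded on $\mathscr S$.

**Theorem 7.** *Let $F,G$ be a qualified pair of exchange functions. Then $F+G$ is proper and convex, and*

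$$\overline{F+G}=\bar F+\bar G,\tag{6}$$
$$(F+G)^*(z)=\min_{p\in L^1}\{F^*(p+z)+G^*(-p)\}\qquad(z\in L^1),\tag{7}$$
$$\partial(F+G)(\Omega)=\partial F(\Omega)+\partial G(\Omega)\qquad(\Omega\in\Gamma).\tag{8}$$

In the following three lemmas $F,G$ is a qualified pair. In the Lipschitz case we assume, by symmetry, that $G$ is the Lipschitz function. Put
$$w_z(p)=F^*(p+z)+G^*(-p),\qquad\Psi(z)=\inf_pw_z(p).$$
Each $w_z$ is convex, submodular and $2$-Lipschitz, and $|w_z-w_{z'}|\le\|z-z'\|_1$. The first lemma is the usual consequence of a constraint qualification (cf. [1]).

**Lemma 8.** *$\Psi$ is finite. For each $c>0$ there is $R>0$ such that $\Psi(z)=\inf\{w_z(p):\|p\|_1\le R\}$ whenever $\|z\|_1\le c$. Moreover*

$$\Psi(z)=\max_{f\in K}\{\langle z,f\rangle-\bar F(f)-\bar G(f)\}.\tag{9}$$

*Proof.* If $G$ is $L$-Lipschitz, then Lemma 2(i) and (3) give $w_z(T_Lp)\le w_z(p)$. The first two assertions follow.

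Assume (5). The sets $C_k=\{\bar F\le k\}-\{\bar G\le k\}$ are convex and weak\* compact, and contain $0$ for large $k$. The sets $k(C_k\cap-C_k)$ cover $Z$. By Baire's theorem, some $C_k$ contains $\delta B_Z$, where $\delta>0$ and $B_Z$ is the closed unit ball of $Z$. So $B_Z$ is the intersection of $\delta^{-1}C_k$ with the unit ball of $L^\infty$. By the Krein–Šmulian theorem, $Z$ is weak\* closed. Hence $Z=(L^1/N)^*$, where $N\subset L^1$ is the annihilator of $Z$, and
$$w_0(p)\ge\sup_{h\in C_k}\langle p,h\rangle-2k\ge\delta\operatorname{dist}(p,N)-2k .$$
For $u\in N$, the number $\langle u,\chi_\Omega\rangle$ is the same for all $\Omega\in\operatorname{Dom}F\cup\operatorname{Dom}G$. Thus $w_z(p+u)=w_z(p)$. If $w_z(p)\le w_z(0)$ and $\|z\|_1\le c$, then $\delta\operatorname{dist}(p,N)\le w_0(0)+2c+2k$. This proves the first two assertions.

Finally, $\Psi$ is the infimal convolution of $F^*$ and $G^*$. Its conjugate is $F^{**}+G^{**}=\bar F+\bar G$. Being finite, $\Psi$ is convex and Lipschitz, hence subdifferentiable everywhere. This is (9). Q.E.D.

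Submodularity turns this bound in $L^1$ into an approximate bound in $L^\infty$.

**Lemma 9.** *For all $c,\varepsilon>0$ there is $M>0$ such that*
$$\inf\{w_z(q):\|q\|_\infty\le M\}\le\Psi(z)+\varepsilon\qquad\text{whenever }\|z\|_\infty\le c .$$

*Proof.* Fix a constant $t$ and let
$$m=\lim_{\gamma\downarrow0}\ \inf\{w_0(t+s)-w_0(t):0\le s\in L^1,\ \mu(s\ne0)\le\gamma\}.$$
Since $w_0$ is bounded below, $-\infty<m\le0$. Choose $s_n\ge0$ with $\mu(s_n\ne0)\to0$ and $w_0(t+s_n)-w_0(t)\to m$. For each $n$ choose $l(n)\ge n$ with $\|s_n\wedge s_{l(n)}\|_1\le1/n$. Submodularity gives
$$m\le\liminf_n\,[\,w_0(t+(s_n\vee s_{l(n)}))-w_0(t)\,]\le2m .$$
Hence $m=0$. Put $\theta=\varepsilon/8$. There is then $\gamma(t)>0$ such that

$$w_0(t+s)\ge w_0(t)-\theta\qquad\text{if }s\ge0,\ \mu(s\neq0)\le\gamma(t).\tag{10}$$

Take $R$ from Lemma 8 for the bound $c\mu(X)$. Choose $c<t_1<t_2<\cdots$ with
$$2cR/(t_1-c)\le\theta,\qquad R/t_{j+1}\le\gamma(t_j),$$
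and an integer $J\ge R/\theta$.

Let $\|p\|_1\le R$ and $\|z\|_\infty\le c$. The functions $u_j=((p\wedge t_{j+1})-t_j)^+$ have sum at most $p^+$. So $\|u_j\|_1\le\theta$ for some $j\le J$. Put $t=t_j$. Since $p\vee t=t+u_j+(p-t_{j+1})^+$, Markov's inequality and (10) give
$$w_0(p\vee t)\ge w_0(t)-3\theta .$$
Next add the two inequalities
$$F^*((p+z)\wedge t)+F^*((p+z)\vee t)\le F^*(p+z)+F^*(t),$$
$$G^*(-(p\wedge t))+G^*(-(p\vee t))\le G^*(-p)+G^*(-t).$$
The function $(p+z)\wedge t$ differs from $(p\wedge t)+z$ by at most $c$, and only on $\{p>t-c\}$. The same is true of $(p+z)\vee t$ and $p\vee t$. Therefore
$$w_z(p\wedge t)+w_0(p\vee t)\le w_z(p)+w_0(t)+2c\,\mu(p>t-c).$$
It follows that $w_z(p\wedge t)\le w_z(p)+4\theta$, where $0<t\le t_J$.

We still have $\|p\wedge t\|_1\le R$. The same argument with the order reversed truncates $p\wedge t$ from below at a further cost of $4\theta$. The level of truncation is again bounded independently of $p$ and $z$. Now take the infimum over $p$. Q.E.D.

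We can now replace two nearly equal sets by a single set.

**Lemma 10.** *For all $c,\varepsilon>0$ there is $\eta(c,\varepsilon)>0$ with the following property. If $\Omega\in\operatorname{Dom}F$, $\Lambda\in\operatorname{Dom}G$ and $d(\Omega,\Lambda)\le\eta(c,\varepsilon)$, then some $V\in\Gamma$ satisfies*
$$F(V)+G(V)+c\,d(V,\Omega)\le F(\Omega)+G(\Lambda)+6\varepsilon .$$

*Proof.* Take $M$ from Lemma 9, and put $\eta(c,\varepsilon)=\varepsilon/M$ and $z=c(2\chi_\Omega-1)$. For $\|q\|_\infty\le M$,
$$w_z(q)\ge\langle z,\chi_\Omega\rangle+\langle q,\chi_\Omega-\chi_\Lambda\rangle-F(\Omega)-G(\Lambda)\ge\langle z,\chi_\Omega\rangle-F(\Omega)-G(\Lambda)-\varepsilon .$$
By Lemma 9, (9) and (1), there is $f\in K$ with
$$\bar F(f)+\bar G(f)+c\|f-\chi_\Omega\|_1\le F(\Omega)+G(\Lambda)+2\varepsilon .$$
Apply Theorem 3(ii) to $f$, and recall that the distance to $\Omega$ is weak\* continuous. We obtain $\Omega',\Lambda'$, with $d(\Omega',\Lambda')$ as small as we wish, such that
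$$F(\Omega')+G(\Lambda')+c\,d(\Omega',\Omega)\le F(\Omega)+G(\Lambda)+3\varepsilon .$$

Repeat this step with $\varepsilon_k=2^{-k}\varepsilon$, starting from $(\Omega_0,\Lambda_0)=(\Omega,\Lambda)$. For $k\ge1$ arrange that $d(\Omega_k,\Lambda_k)\le\min\{\eta(c,\varepsilon_k),2^{-k}\}$. Then
$$F(\Omega_k)+G(\Lambda_k)+c\sum_{i<k}d(\Omega_{i+1},\Omega_i)\le F(\Omega)+G(\Lambda)+6\varepsilon .$$
Since $F$ and $G$ are bounded below, the series converges. So $\Omega_k$ and $\Lambda_k$ converge to a common set $V$. Lower semicontinuity gives the assertion. Q.E.D.

*Proof of Theorem 7.* The inequality $\ge$ in (6) is clear. By (9), $\operatorname{Dom}\bar F\cap\operatorname{Dom}\bar G$ is nonempty. Let $f$ belong to it, and take $\Omega_n,\Lambda_n$ from Theorem 3(ii). After passing to a subsequence, we may assume that $F(\Omega_n)$ and $G(\Lambda_n)$ are finite and $d(\Omega_n,\Lambda_n)\le\eta(n,1/n)$. Lemma 10 gives $V_n$ with
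$$(F+G)(V_n)+n\,d(V_n,\Omega_n)\le\bar F(f)+\bar G(f)+o(1).$$
Hence $V_n\rightharpoonup f$, and (6) follows. In particular, $F+G$ is proper and convex, and $(F+G)^*=\Psi$ by (9).

We show next that the infimum $\Psi(z)$ is attained. By Lemma 8 there is a minimizing sequence bounded in $L^1$. By Komlós' theorem [15], the Cesàro means of some subsequence converge almost everywhere to a function $p\in L^1$. Call these means $p_i$. They are still minimizing, by convexity.

Put $\Delta=w_z-\Psi(z)\ge0$. The pointwise median of $a,b,c$ is $(a\wedge b)\vee((a\vee b)\wedge c)$. Submodularity therefore gives
$$\Delta(\operatorname{med}(p_i,p_j,p_k))\le\Delta(p_i)+\Delta(p_j)+\Delta(p_k).$$
As $k\to\infty$, the median tends to $\operatorname{med}(p_i,p_j,p)$, dominated by $|p_i|+|p_j|$. As $j\to\infty$, the latter tends to $p$, dominated by $|p_i|+|p|$. Both limits thus hold in $L^1$, and $\Delta(p)\le\Delta(p_i)$ for all $i$. So $\Delta(p)=0$, which proves (7).

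If $z\in\partial(F+G)(\Omega)$, a minimizer $p$ in (7) satisfies $e_F(p+z,\Omega)+e_G(-p,\Omega)=0$. Hence $p+z\in\partial F(\Omega)$ and $-p\in\partial G(\Omega)$. The other inclusion in (8) is immediate. Q.E.D.

**Definition 4.** A set function $\Phi$ is *regular* if it is the restriction of a convex function $\Phi:K\to\mathbb R$ that is weak\* continuous and is Lipschitz for the norm of $L^\infty$.

**Corollary 11.** *Let $F,G$ be a qualified pair of exchange functions, let $\Phi_1,\dots,\Phi_n$ be regular, and put $H=F+G+\sum_j\Phi_j$. Then $\bar H=\bar F+\bar G+\sum_j\Phi_j$ on $K$, and*
$$\partial H(\Omega)=\partial F(\Omega)+\partial G(\Omega)+\sum_j\partial\Phi_j(\Omega)\qquad(\Omega\in\Gamma).$$

*Proof.* The first assertion follows from (6) and weak\* continuity. By induction it suffices to prove that $\partial(H_0+\Phi)\subset\partial H_0+\partial\Phi$ when $\bar H_0$ is convex and $\Phi$ is regular.

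Let $g\in\partial(H_0+\Phi)(\Omega)$. Passing to weak\* limits in the subgradient inequality shows that $\bar H_0(\chi_\Omega)=H_0(\Omega)$ and that $g$ is a subgradient of $\bar H_0+\Phi$ at $\chi_\Omega$. Extend $\Phi$ to a Lipschitz convex function on $L^\infty$. The classical Moreau–Rockafellar theorem gives $\xi\in(L^\infty)^*$ such that $\xi$ and $g-\xi$ are subgradients at $\chi_\Omega$ of $\Phi$ and $\bar H_0$, respectively.

We remove the singular part of $\xi$, as Bewley [5] did for prices. By [24], $\xi=a+\sigma$ with $a\in L^1$, and there are sets $E_k$ with $\mu(E_k)\to0$ and $\sigma(h)=\sigma(h\chi_{E_k})$ for all $h$. Let $V\in\Gamma$ and $h=\chi_V-\chi_\Omega$. Testing the subgradient inequality for $\Phi$ at $\chi_\Omega+h\chi_{X\setminus E_k}$ and letting $k\to\infty$ gives $\Phi(V)-\Phi(\Omega)\ge\langle a,h\rangle$. Testing it at $\chi_\Omega+h\chi_{E_k}$ gives $\sigma(h)\le0$. Therefore
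$$H_0(V)-H_0(\Omega)\ge\langle g-a,h\rangle-\sigma(h)\ge\langle g-a,h\rangle .$$
So $a\in\partial\Phi(\Omega)$ and $g-a\in\partial H_0(\Omega)$. Q.E.D.

The following examples mark the limits of these results. Finite factors carry counting measure.

**Example 3** (convexity alone is not enough). On $X=[0,1]\times\{0,1\}$ let
$$F(\Omega)=\int_0^1\chi_\Omega(t,0)\chi_\Omega(t,1)\,dt.$$
Choose $I_n\subset[0,1]$ with $I_n\rightharpoonup\lambda$, and let $V_n$ equal $\Omega$ over $I_n$ and $\Lambda$ elsewhere. This is a Morris sequence, and $F(V_n)\to\lambda F(\Omega)+(1-\lambda)F(\Lambda)$. So $F$ and $-F$ are both Lipschitz and convex. Every $p\in\partial F(\varnothing)$ satisfies $p\le0$, and every $q\in\partial(-F)(\varnothing)$ satisfies $\int q\,d\mu\le-1$. Thus $0\notin\partial F(\varnothing)+\partial(-F)(\varnothing)$. Hence [17, Theorem 6] needs an additional hypothesis if convexity is read as in Definition 2 of that paper.

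**Example 4** (three exchange functions). On $X=[0,1]\times\mathbb Z/3$ let
$$F_i(\Omega)=\int_0^1|\chi_\Omega(t,i)+\chi_\Omega(t,i+1)-1|\,dt.$$
These are Lipschitz exchange functions by Example 1. Their sum has minimum $1$, attained at $\Omega=[0,1]\times\{0\}$. Each $F_i$ vanishes at $[0,1]\times\{i\}$ and at its complement. So $p_i\in\partial F_i(\Omega)$ implies $0\ge F_i(\Omega)+\langle p_i,\tfrac12-\chi_\Omega\rangle$. Adding these inequalities shows that $p_0+p_1+p_2=0$ is impossible.

A sum of three exchange functions need not even be convex. On the torus $\mathbb T^2$ let $S_0$ be the identity, $S_1(x,y)=(x+y,y)$ and $S_2(x,y)=(x,x+y)$. On $X=\mathbb T^2\times\{0,1\}$ put
$$H(\Omega)=\sum_{i=0}^2\int_{\mathbb T^2}|\chi_\Omega(t,0)+\chi_\Omega(S_it,1)-1|\,dt .$$
This function vanishes on each of the two layers. If it were convex, there would be sets $A_n\subset\mathbb T^2$ with $|A_n|\to\frac12$ and $|S_iA_n\triangle A_n|\to0$. This contradicts the inequality of Gabber and Galil [13], by which $\sum_{i=1,2}|S_iA\triangle A|\ge\kappa|A|(1-|A|)$ for an absolute constant $\kappa>0$.

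**Example 5** (closedness in (5) is needed). We use the obstruction of Laczkovich [16]. On $X=\mathbb R/\mathbb Z$ let $\sigma_1x=-x$ and $\sigma_2x=\alpha-x$, with $\alpha$ irrational. The families $\mathscr S_i=\{\Omega:\sigma_i\Omega=X\setminus\Omega\}$ are exchange families. Their weak\* closures are convex and symmetric about $\frac12$, so $Z$ is a linear subspace. But a common member would have measure $\frac12$ and be invariant under rotation by $\alpha$. Hence $\mathscr S_1\cap\mathscr S_2=\varnothing$.

## 5. Kuhn–Tucker Type Condition

We return to problem (P). Its *relaxation* is the convex problem of minimizing $\bar F+\Phi_0$ over those $f\in\bar{\mathscr S}$ that satisfy $\Phi_j(f)\le0$ for $j=1,\dots,m$.

**Theorem 12.** *Let $F,\delta_{\mathscr S}$ be a qualified pair of exchange functions, and let $\Phi_0,\dots,\Phi_m$ be regular. Suppose that some $f_0\in\operatorname{Dom}\bar F\cap\bar{\mathscr S}$ satisfies $\Phi_j(f_0)<0$ for $j=1,\dots,m$. Then (P) has the same finite value as its relaxation. A feasible set $\Omega^*$ is optimal if and only if there are $\lambda_1,\dots,\lambda_m\ge0$ with $\lambda_j\Phi_j(\Omega^*)=0$ for all $j$ and*
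$$0\in\partial F(\Omega^*)+\partial\Phi_0(\Omega^*)+\sum_{\lambda_j>0}\lambda_j\,\partial\Phi_j(\Omega^*)+N_{\mathscr S}(\Omega^*).$$

*Proof.* Let $f$ be feasible for the relaxation, with finite cost. For $0<t<1$ the point $(1-t)f+tf_0$ satisfies the inequalities strictly. By (6), it is a weak\* limit of sets in $\mathscr S$ whose costs tend to its cost. These sets are eventually feasible. Letting $t\to0$ shows that the two values agree.

Let $\Omega^*$ be optimal. Then $\chi_{\Omega^*}$ solves the relaxation, with the same cost. The multiplier theorem for convex programs under Slater's condition [19, Section 8.3] gives $\lambda_j\ge0$ with $\lambda_j\Phi_j(\Omega^*)=0$ such that $\chi_{\Omega^*}$ minimizes $\bar F+\Phi_0+\sum_j\lambda_j\Phi_j$ on $\bar{\mathscr S}$. Hence $\Omega^*$ minimizes $F+\delta_{\mathscr S}+\Phi_0+\sum_j\lambda_j\Phi_j$ on $\Gamma$, and Corollary 11 gives the inclusion. The converse follows by adding the subgradient inequalities. Q.E.D.

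## 6. Edmonds Type Theorems for Matroids and Graphs

For a measurable matroid with rank $r$ put
$$P(r)=\Big\{f\in K:\int_Af\,d\mu\le r(A)\text{ for all }A\Big\},\qquad B(r)=\Big\{f\in P(r):\int f\,d\mu=r(X)\Big\}.$$
An extreme point of $B(r)$ need not be a base [3]. So the description of matroid polytopes by their vertices [9] does not carry over literally. It holds in the following form, in which no convex hull is taken.

**Corollary 13.** *Let two measurable matroids on $(X,\Gamma,\mu)$ have ranks $r_i$, independent sets $\mathscr I_i$ and bases $\mathscr B_i$.*

(i) *The weak\* closure of $\mathscr I_1\cap\mathscr I_2$ is $P(r_1)\cap P(r_2)$.*

(ii) *Suppose that $r_1(X)=r_2(X)=r_0$ and that, for some $\delta>0$,*
$$r_1(A)+r_2(X\setminus A)\ge r_0+\delta\min\{\mu(A),\mu(X\setminus A)\}\qquad(A\in\Gamma).$$
*Then $\mathscr B_1\cap\mathscr B_2$ is nonempty, and its weak\* closure is $B(r_1)\cap B(r_2)$.*

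*Proof.* By Theorem 3(i) and (4), $\bar{\mathscr I}_i=P(r_i)$ and $\bar{\mathscr B}_i=B(r_i)$. Let $f\in P(r_1)\cap P(r_2)$, and take $\Omega_n\in\mathscr I_1$ and $\Lambda_n\in\mathscr I_2$ from Theorem 3(ii). The sets $\Omega_n\cap\Lambda_n$ are independent in both matroids and converge weak\* to $f$. This proves (i).

Under the hypothesis of (ii), formula (4) gives
$$\delta^*_{\mathscr B_1}(p)+\delta^*_{\mathscr B_2}(-p)=\int_{\mathbb R}\big[r_1(p>t)+r_2(p\le t)-r_0\big]\,dt\ge\delta\min_{c\in\mathbb R}\|p-c\|_1 .$$
By separation, $B(r_1)-B(r_2)$ contains every $h$ with $\int h\,d\mu=0$ and $\|h\|_\infty\le\delta$. All of its elements have integral zero. So (5) holds, and Theorem 7 applies. Q.E.D.

Maximizing $\int f\,d\mu$ in (i), and using Lovász's fractional intersection theorem [18], recovers the min–max theorem of [3]. Part (i) also removes the gap between sets and fractional solutions for every weight in $L^1$, and indeed for every weak\* continuous objective. The existence of a common base under a rank-expansion condition is due to [3], and for matchings to [20]. Part (ii) adds the density statement.

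The last corollary does not require the measure to be invariant.

**Corollary 14.** *Let $\pi_1,\pi_2$ be two maps on $X$ as in Example 1. On each fibre of each map let an M$^\natural$-convex family of sets be given, in a Borel way. Call $\Omega$ a solution if its trace on almost every fibre belongs to the given family. Call $f\in K$ a fractional solution if its trace on almost every fibre belongs to the convex hull of that family. If the fractional solutions have an interior point in the norm of $L^\infty$, then every fractional solution is a weak\* limit of solutions.*

*Proof.* The constraints for $\pi_i$ define an exchange family $\mathscr S_i$. There is a Borel weight $\omega_i\ge0$ with
$$\int p\,d\mu=\int\sum_{x\in\pi_i^{-1}(t)}p(x)\omega_i(x)\,d\nu_i(t),$$
where $\nu_i=(\pi_i)_*\mu$. Given $p$, choose in each fibre an admissible set that maximizes the sum of $p\,\omega_i$ over its points. This shows that $\langle p,f\rangle\le\delta_{\mathscr S_i}^*(p)$ for every fractional solution $f$. By Theorem 3(i), all fractional solutions lie in $\bar{\mathscr S}_1\cap\bar{\mathscr S}_2$. Hence (5) holds with $Z=L^\infty$, and (6) gives the assertion. Q.E.D.

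For example, let $X$ be the edge set of a locally finite Borel bipartite graph, and let $\pi_1,\pi_2$ be its endpoint maps. The condition on null sets in Example 1 then says that $\mu$ is quasi-invariant. Suppose that all degrees are at least $k$ on the first side and at most $l$ on the second, where $k>l\ge1$. Require at least one edge at each vertex of the first side and at most one at each vertex of the second. Any constant strictly between $1/k$ and $1/l$ is an interior fractional solution. So a solution exists, and keeping one of its edges at each vertex of the first side gives a Borel matching that covers almost all of that side. This existence statement is due to [4]. Corollary 14 extends it to degree and matroid constraints at the vertices whenever an interior fractional solution exists, and Theorem 12 allows one to optimize over the solutions.
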